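# The Monopolist Game under von der Malsburg's Rule: An Approach by Comparing Two Players

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many neurons in the primary visual cortex respond best to light bars of one particular orientation [HW62]. Von der Malsburg [Mal73] showed by simulation that such a preference can develop under a Hebbian rule that keeps the total synaptic weight fixed. To explain this, Watanabe and Yamazaki [WY98] reduced his model to the "monopolist game", in which players stand for orientations and wealth stands for synaptic weight. Their main theorem [WY98, Theorem 4.2] says that, under their version of von der Malsburg's rule, one player almost surely ends up with all the wealth after finitely many steps. In this paper we give a simpler proof of that theorem, for any number of players and any positive initial wealth and prize.

The proof in [WY98], which reappears in [DWY98], follows the wealth of one player and applies an absorption theorem for random walks. The step sizes of that walk change whenever somebody goes bankrupt, so the argument is carried through an induction on the number of players. Later work studied the expected duration of this game and its relatives [ATVW01, Bac07, Ros11, AKM24]. The shortest termination argument we know of is the winning streak argument, which Adjei, Krishnan and Mossel [AKM24, proof of Theorem 2.7] give for a closely related class of games. It bounds from below the probability that one player keeps winning until the game ends, and then repeats the attempt until it succeeds.

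Our approach is to compare two players. As long as both survive they pay the same fees, so the fees cancel in the difference of their wealth. That difference therefore depends only on how often each has won, and the rest of the game drops out. The proof needs no induction, no martingale, no choice of a streak length and no estimate of a probability, and it quotes no theorem on random walks.

The one probabilistic fact we use is classical, and we prove it in a few lines. Its proof combines the first-step equation of the ruin problem [Fel68, Chapter XIV] with the device of shifting the upper limit of a random walk [Dur10, Section 4.1]. Our contribution is the reduction to this fact. We have not seen the reduction elsewhere, but we know [ATVW01, Bac07, Ros11] only in outline and cannot exclude that it occurs there.

## 2 The Mathematical Model: Monopolist Game

We first restate the game of [WY98].

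**Monopolist Game**

*Rule:* There are $n\ge 2$ players, each starting with wealth $I>0$. We write $w_i$ for the current wealth of player $i$, and put $W_0=nI$. A player is a *survivor* while his wealth is positive. Once it drops to $0$ or below he is *bankrupt*, and his wealth is $0$ from then on. At each step a winner is drawn uniformly from all $n$ players, independently of the earlier draws.

*Goal:* The game ends when only one survivor is left. We call him a *monopolist* if he holds at least $W_0$, the entire initial wealth.

**Von der Malsburg's Rule**

Fix a prize $c>0$, written $c_{\rm inc}$ in [WY98], and let $n'$ be the number of survivors at the start of a step. If the winner $i_0$ is bankrupt, nothing changes. Otherwise he receives the prize, and every survivor pays the fee $c/n'$. That is, for each survivor $i$,

$$
w_i \;\leftarrow\;
\begin{cases}
w_i+c-c/n', & \text{if } i=i_0,\\
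w_i-c/n', & \text{otherwise.}
\end{cases}
\tag{1}
$$

The fees add up to the prize, so (1) preserves the total wealth. In [WY98] the total is treated as constant, but a player's last fee may exceed what he owns. Resetting his wealth to $0$ then raises the total by less than $c$, and this happens at most once per player. Hence, at all times,

$$
W_0\;\le\;\sum_i w_i\;\le\;W_0+nc. \tag{2}
$$

The other natural convention, which keeps the total exactly constant, is covered at the end of Section 3.

## 3 Analysis of the Updating Rule

**Emergence of a Monopolist**

We let the draws continue forever, even after the game has ended. For two distinct players $i$ and $j$, define the *lead* of $i$ over $j$ by

$$
D_t=(\text{wins of } i \text{ in the first } t \text{ draws})-(\text{wins of } j \text{ in the first } t \text{ draws}).
$$

The lead depends only on the draws, and not on anybody's wealth.

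**Proposition 3.1.** With probability 1, the sequence $D_0,D_1,\dots$ is unbounded.

**Proof.** Let $R=\limsup_t D_t$, and let $p_x=\Pr\{R=x\}$ for each integer $x$. If the sequence is bounded then $R$ is an integer, so it suffices to show that every $p_x$ is $0$.

Deleting the first draw replaces $R$ by $R-D_1$. The remaining draws are independent of the first and have the same distribution as the original sequence. Hence

$$
p_x=\frac1n\,p_{x-1}+\frac1n\,p_{x+1}+\Bigl(1-\frac2n\Bigr)p_x ,
$$

that is, $p_{x+1}-p_x=p_x-p_{x-1}$. So the $p_x$ form an infinite arithmetic progression of nonnegative numbers with sum at most $1$, and they are all $0$. □

**Theorem 3.2** ([WY98, Theorem 4.2]). Let $n\ge2$, $I>0$ and $c>0$. With probability 1, the game with rule (1) ends after finitely many steps, and its last survivor is a monopolist.

**Proof.** If $i$ and $j$ are both survivors after step $t$, then they have paid the same fees, and each has received $c$ for each of his wins. Thus

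$$
w_i-w_j=c\,D_t. \tag{3}
$$

The left side is bounded by (2). So, by Proposition 3.1, the probability that both survive forever is $0$. There are finitely many pairs, so with probability 1 at most one survivor is left after finitely many steps. By (2) there is exactly one, and he holds at least $W_0$. □

**Variations of the Rule**

The following remarks are not needed for the theorem.

*Exactly constant total.* Suppose instead that, when a survivor wins, each other survivor hands him $\min(w_i,c/n')$. The total is then always $W_0$. Each player pays short at most once, and by less than $c$, so (3) holds up to an error of at most $nc$. Thus $D_t$ is still bounded if $i$ and $j$ survive forever, and the proof goes through. The monopolist now holds exactly $W_0$.

*Unequal initial wealth.* If the players start with different positive amounts, of total $W_0$, this only adds a constant to the right side of (3).

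*Other fees.* The value $c/n'$ entered only through (2). Keep the prize $c$, but let the fee depend on the history in any way, provided that it is the same for all survivors at each step. If wealth stays bounded, the same proof shows that with probability 1 at most one survivor eventually remains. The lower bound in (2) serves only to show that he exists and is rich.

**Comparison with the Streak Argument**

To apply the argument of [AKM24] to rule (1), one also needs (2). One then takes four further steps:

1. Bound each loser's payment from below, by $c/n$.
2. Combine this with (2) to find a length $k$ such that $k$ consecutive wins by a survivor end the game.
3. Choose a current survivor, and note that, given the past, he wins the next $k$ steps with probability $n^{-k}$.
4. Restart after each failure, and compare the number of attempts with a geometric random variable.

Our proof replaces these by the identity (3) and one equation about the first draw. It never conditions on the state of the game, and it uses neither a lower bound on the fee nor the value of the upper bound in (2). The streak argument is also short, so the saving over it lies more in ingredients than in lines. It also shows that the expected duration is finite, which is not part of Theorem 3.2 and which our proof does not show.

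## Conclusion

We have reproved that von der Malsburg's rule produces a monopolist with probability 1 in the game of Watanabe and Yamazaki. The proof isolates the role of competition. Chance drives the win counts of any two players arbitrarily far apart, and a common fee cannot offset this. Bounded wealth therefore leaves no room for two permanent survivors. We have not treated the results of [WY98] on the local and semi local rules, or the speed at which the monopolist appears.
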